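# Choosing the Step Size in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dutch trace lets a learner discard its observations and still make the exact least-mean-squares update once the outcome arrives. The step size, however, must be fixed before the first observation. We ask how much memory is needed to postpone that choice as well. Exact postponement requires essentially the whole episode, because the trace, as a function of the step size, determines the data. Approximate postponement is cheap. For span $T$ and accuracy $\varepsilon$, we show that

$$(1+o(1))\,\frac{\ln T\,\ln(T/\varepsilon^4)}{2\pi^2}$$

traces suffice to recover the weights for every step size in $[0,1]$, on every episode. No algorithm with continuous updates needs less memory, even in the leading constant. The upper bound comes from a conservation law for least mean squares in which the step size is treated as a complex variable. The lower bound comes from steering a dutch trace to prescribed values at many step sizes at once. Bootstrapping from one's own predictions changes the answer: for TD(0), the number of vectors needed is the square root of the effective span, up to logarithmic factors.

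## 1 Postponing the step size

We say that a quantity is supplied *in hindsight* if the learner is told its value only after the observations have gone by. Suppose that every hour we predict this winter's total snowfall. The outcome is supplied in hindsight, in spring. If we have kept all our measurements, then the step size can be supplied in hindsight too. We can replay the winter with one step size, inspect the result, and replay it with another.

Van Hasselt and Sutton (2015) showed that the first kind of hindsight does not require the measurements. A dutch trace (van Seijen and Sutton, 2014) gives the same weights as the replay, with memory that does not depend on the span of the prediction. The second kind is lost in their construction, because the trace is computed with one particular step size. This paper asks what it costs to get it back.

The obvious remedy is to run a grid of step sizes. It is not obvious that a grid says much about the step sizes between its points. After $T$ steps the trace is a polynomial of degree up to $T$ in the step size, built from matrices that do not commute. We will see that about $\ln^2T/(2\pi^2)$ well-placed step sizes nevertheless determine all the others to any fixed accuracy. We will also see that a grid is asymptotically the best possible summary of an episode.

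Earlier work on step sizes has had different goals. Sutton (1992) tracks an approximate derivative of the weights with respect to the step size. Van Erven and Koolen (2016) run logarithmically many step sizes to match the regret bound of the best one. Gupta and Roughgarden (2017) use a fine grid to select a step size from sample problems. None of these reconstructs, from a small memory, the runs that were not made.

Closer in spirit is work on streaming sums. Cohen and Strauss (2006) summarize a scalar stream so that its decay function can be chosen later. Dvijotham et al. (2024) and Andersson and Yehudayoff (2025) study the memory needed to apply a fixed convolution. In those problems the quantity to be recovered is linear in the stream, whereas a dutch trace is highly nonlinear in the features. To our knowledge, no nontrivial upper or lower bound was known for it.

## 2 Outline of the paper

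In Section 3 we ask for exact hindsight. Expanding the weights in the step size produces a chain of learners, each trained on the predictions of the one before it. The chain obeys a conservation law. It also retains the whole episode, so exact hindsight saves essentially no memory.

In Section 4 we allow a small error. The conservation law leads to an interpolation formula whose coefficients depend on neither the data nor the span. The formula extends to online updates, cumulative returns and soft termination, provided the interim targets come from outside the learner.

In Section 5 we count the traces that the formula needs and prove a matching lower bound. In Section 6 we let the learner supply its own interim targets and find that hindsight becomes much more expensive. Section 7 discusses what remains open.

## 3 Exact hindsight and the emergence of a chain of learners

An episode is a sequence of feature vectors $\phi_0,\dots,\phi_{T-1}\in\mathbb R^n$ with Euclidean norms $\|\phi_t\|\le1$. We make no statistical assumptions. Given targets $Z_t$ and a step size $\alpha$, the least-mean-squares (LMS) algorithm computes

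$$\theta_0(\alpha)=0,\qquad \theta_{t+1}(\alpha)=\theta_t(\alpha)+\alpha\phi_t\big(Z_t-\phi_t^\top\theta_t(\alpha)\big).\tag{1}$$

Nonzero initial weights are handled by subtracting their predictions from the targets. A schedule $\alpha c_t$ with $c_t\in[0,1]$ is handled by multiplying $\phi_t$ and $Z_t$ by $\sqrt{c_t}$. The *fading matrix* $I-\alpha\phi_t\phi_t^\top$ has norm at most one for $\alpha\in[0,2]$.

When all targets equal a final outcome $Z$, we have $\theta_T(\alpha)=Ze(\alpha)$, where $e(\alpha)$ is the result of (1) with all targets equal to one. The vector $e(\alpha)$ is the dutch trace. To accept both $Z$ and $\alpha$ in hindsight, we must remember the curve $\alpha\mapsto e(\alpha)$.

Let $d(n,T,\varepsilon)$ be the least $d$ for which there are a continuous map $S$ from episodes to $\mathbb R^d$ and an arbitrary map $R$ such that

$$\|R(S(\phi_0,\dots,\phi_{T-1}),\alpha)-e(\alpha)\|\le\varepsilon\quad\text{for every episode and every }\alpha\in[0,1].$$

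Continuity prevents many numbers from being hidden in the digits of one. To cover discontinuous algorithms, we define $d_{\rm bit}(n,T,\varepsilon)$ in the same way, with $S$ an arbitrary map into $\{0,1\}^d$. Our lower bounds allow $S$ to see the whole episode at once. Our algorithms compute it one step at a time.

We first look for an exact representation of the curve. Put $z=1-\alpha$ and write $\theta_t(\alpha)=\alpha q_t(z)$. Then $q_t$ is a polynomial, and (1) becomes

$$q_0=0,\qquad q_{t+1}=q_t+\phi_t\big(Z_t-(1-z)\phi_t^\top q_t\big).\tag{2}$$

Let $q_t^k\in\mathbb R^n$ be the coefficient of $z^k$ in $q_t$. Comparing coefficients gives

$$\begin{aligned}
q_{t+1}^0&=q_t^0+\phi_t\big(Z_t-\phi_t^\top q_t^0\big),\\
q_{t+1}^k&=q_t^k+\phi_t\big(\phi_t^\top q_t^{k-1}-\phi_t^\top q_t^k\big),\qquad k\ge1,\\
\theta_t(\alpha)&=\sum_{k\ge0}\alpha(1-\alpha)^k q_t^k .
\end{aligned}\tag{3}$$

These equations describe a chain of LMS learners, all with step size one. The first learns from the targets, and each later one learns from the predictions of its predecessor. LMS with any other step size is a geometric mixture of the chain.

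For a power series $f=\sum_k f^kz^k$ with real scalar or vector coefficients, define $\|f\|_{\mathcal H}^2=\sum_k\|f^k\|^2$. Let $u=\phi_t^\top q_t$ and $D=Z_t-(1-z)u$, so that $q_{t+1}=q_t+\phi_tD$. Since $u+D=Z_t+zu$, we have $\|u+D\|_{\mathcal H}^2=Z_t^2+\|u\|_{\mathcal H}^2$. Therefore

$$\begin{aligned}
\|q_{t+1}\|_{\mathcal H}^2-\|q_t\|_{\mathcal H}^2
&=2\langle u,D\rangle_{\mathcal H}+\|\phi_t\|^2\|D\|_{\mathcal H}^2\\
&=\|u+D\|_{\mathcal H}^2-\|u\|_{\mathcal H}^2-(1-\|\phi_t\|^2)\|D\|_{\mathcal H}^2\\
&=Z_t^2-(1-\|\phi_t\|^2)\|D\|_{\mathcal H}^2 .
\end{aligned}$$

Summing over time gives the conservation law

$$\|q_T\|_{\mathcal H}^2\le\sum_{t<T}Z_t^2,\tag{4}$$

with equality when all features have unit length. However the features overlap, the chain never holds more energy than the targets have put into it.

Energy inequalities for LMS at one real step size are well known (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). Inequality (4) constrains all step sizes together. Behind it is a connection to filter design. For unit features, the fading matrices $I-(1-z)\phi\phi^\top$ are the elementary factors of lossless filters (Vaidyanathan, 1993), with $1-\alpha$ in the role of the delay.

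The standard way of factoring such a filter shows that the chain cannot be compressed exactly. Take unit features with no two consecutive ones orthogonal, and let all targets be one. By (2), the leading coefficient of $q_T$ is

$$\phi_{T-1}\prod_{t=1}^{T-1}\phi_t^\top\phi_{t-1}\ne0 .$$

This determines $\phi_{T-1}$ up to sign, and the identity $\phi_{T-1}^\top q_T(0)=1$ fixes the sign. The fading matrix is invertible for $z\neq0$, so we can recover $q_{T-1}$ and repeat. The curve $e(\cdot)$ thus determines the episode.

An exact summary must therefore be injective on an open subset of a manifold of dimension $(n-1)T$. By invariance of domain,

$$(n-1)T\le d(n,T,0)\le nT .$$

## 4 Approximate hindsight and the emergence of rational interpolation

Suppose we run (1) at distinct step sizes $\alpha_1,\dots,\alpha_m\in(0,2)$. We then know $q_T$ at the points $z_j=1-\alpha_j$, and (4) bounds its norm in the Hardy space $\mathcal H$ of series with square-summable coefficients. Recovering a function from such information is a classical problem (Walsh, 1935; Fisher and Micchelli, 1980). We recall the facts we need.

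Define

$$\kappa_j(z)=\frac1{1-z_jz},\qquad B(z)=\prod_{j=1}^m\frac{z-z_j}{1-z_jz},$$

and let $B_j$ be $B$ with its $j$th factor omitted. Coordinate by coordinate, $\langle f,\kappa_j\rangle_{\mathcal H}=f(z_j)$. The functions $B$ and $B_j$ have modulus one on the unit circle, so multiplication by them preserves the norm. The functions

$$\Lambda_j=(1-z_j^2)\,\kappa_j\,\frac{B_j}{B_j(z_j)},\qquad\text{with}\qquad\|\Lambda_j\|_{\mathcal H}=\frac{\sqrt{1-z_j^2}}{|B_j(z_j)|},\tag{5}$$

lie in the span of the $\kappa_i$, by partial fractions. Moreover, $\Lambda_j(z_i)$ is one if $i=j$ and zero otherwise.

It follows that $\hat q=\sum_jq_T(z_j)\Lambda_j$ is the orthogonal projection of $q_T$ onto that span. The residual vanishes at every $z_j$, so $q_T-\hat q=Bf$ with $\|f\|_{\mathcal H}\le\|q_T\|_{\mathcal H}$. For $z\in(-1,1)$, the Cauchy–Schwarz inequality gives $\|f(z)\|\le\|f\|_{\mathcal H}/\sqrt{1-z^2}$.

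The result is simplest in the variable $s=\alpha/(2-\alpha)$, for which

$$\frac{z-z_j}{1-z_jz}=\frac{s_j-s}{s_j+s},\qquad \frac{\alpha}{\sqrt{1-z^2}}=\sqrt s .$$

Multiplying $\hat q$ by $\alpha$ gives the complete algorithm. Run the $m$ copies and, when $\alpha$ is revealed, return

$$\hat\theta_T(\alpha)=\sum_{j=1}^m\frac{2s}{s+s_j}\Bigg(\prod_{i\ne j}\frac{(s-s_i)(s_j+s_i)}{(s+s_i)(s_j-s_i)}\Bigg)\theta_T(\alpha_j).\tag{6}$$

By (4), for every episode, all targets and every $\alpha\in(0,2)$,

$$\|\hat\theta_T(\alpha)-\theta_T(\alpha)\|\le\Big(s\sum_{t<T}Z_t^2\Big)^{1/2}\ \prod_{j=1}^m\frac{|s-s_j|}{s+s_j}.\tag{7}$$

The first factor is the bound that (4) gives on the weights themselves. The second is a relative error that depends only on the step sizes.

The second factor can be made very small. Zolotarev's bound states that for $0<a<b$ there are distinct $s_1,\dots,s_m\in[a,b]$ for which the product is at most $2\exp(-\pi^2m/(2\ln(4b/a)))$ throughout $[a,b]$ (Beckermann and Townsend, 2017). So

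$$m=\Big\lceil\frac2{\pi^2}\ln\frac{4b}a\,\ln\frac2\eta\Big\rceil$$

copies give relative error $\eta$ for all $s\in[a,b]$. This number is independent of span.

For an example with absolute error, take the robot considered by van Hasselt and Sutton, which observes features every 10 ms for a day. Then 49 traces determine $e(\alpha)$ to within $0.01$ for all $\alpha\in[1/T,1]$. They take the place of 8.64 million stored feature vectors.

The coefficients in (6) do not change over time, which lets us compare step sizes afterwards. On each step, form the vector of the $m$ inner products of $\phi_t$ with the current traces, and accumulate its first and second moments. These $O(m^2)$ numbers give the total squared prediction error of the interpolated learner for every $\alpha$ and every $Z$.

Finally, consider the most general algorithm of van Hasselt and Sutton, with cumulative signals, discounts $\gamma_t$, persistence parameters $\lambda_t$ and trust parameters $\beta_t$. They prove that its online weights at horizon $h$ equal the result of LMS on certain targets $Z_t^h$. If the interim targets are external, then $Z_t^h$ does not depend on $\alpha$, so (6) and (7) hold at every horizon. The trusted weights are convex combinations of the online weights, with coefficients that do not depend on $\alpha$. Their error is therefore at most the largest of these bounds.

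## 5 Memory analysis

We now determine $d(n,T,\varepsilon)$. Throughout this section $T\to\infty$ and $T^{-p}\le\varepsilon\le1$ for an arbitrary fixed $p$. Define

$$m^*(T,\varepsilon)=\frac{\ln T\,\ln(T/\varepsilon^4)}{2\pi^2}.$$

We work with $x=\ln s$. In this variable,

$$-\ln|B(z)|=\sum_jG(x-x_j),\qquad G(u)=\ln\coth\frac{|u|}2,\qquad\int_0^\infty G=\frac{\pi^2}4 .$$

The integral follows from the expansion $G(u)=2\sum_{k\text{ odd}}e^{-k|u|}/k$.

Because $G$ decreases in $|u|$, we have two estimates for an arithmetic grid of spacing $h$. If the nodes include all grid points within distance $W$ of $x$, then

$$\sum_jG(x-x_j)\ge\frac2h\int_h^WG .\tag{8}$$

If $x_j$ is itself a grid point, then the other points of the grid satisfy

$$\sum_{i\ne j}G(x_j-x_i)\le2\sum_{k\ge1}G(kh)\le\frac{\pi^2}{2h}.\tag{9}$$

**Theorem 1.** *For every $n$, there is an incremental algorithm that stores $(1+o(1))\,m^*(T,\varepsilon)$ vectors in $\mathbb R^n$, spends $O(n)$ operations per vector per step, and returns $e(\alpha)$ to within $\varepsilon$ for every $\alpha\in[0,1]$. It suffices to store each number with $O(\log nT)$ bits.*

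*Proof.* Fix $\delta\in(0,1)$ and put

$$L=\ln T,\qquad W=L^{1/4},\qquad A(x)=\frac{x+L}2+\ln\frac1\varepsilon .\tag{10}$$

Then $\sqrt{sT}=\varepsilon e^{A(x)}$ and $m^*=\frac2{\pi^2}\int_{-L}^0A$.

Step sizes in $[1/(2T),1]$ have $x\in[-L-2,0]$. Cut this interval into $\lfloor\sqrt L\rfloor$ equal blocks. For a given block, let $\bar A\ge\sqrt L/2-1$ be the value of $A$ at its right end. Keep a dutch trace at each point of a grid with spacing

$$h=\frac{\pi^2}{2(1+\delta)\bar A}$$

that covers the block and a margin $W$ on each side. Answer queries in the block by applying (6) to this grid.

Since $h\to0$ and $W\to\infty$, the right side of (8) is $(1+\delta-o(1))\bar A$. By (7), the error is at most $\varepsilon/2$ for large $T$. The margins are negligible compared with the blocks, so a Riemann sum shows that the total number of traces is $(1+\delta+o(1))m^*$.

For $\alpha\le1/(2T)$, expand $e(\alpha)=\sum_{k\ge1}(2T\alpha)^kP^k$. The coefficient vectors start at zero and are updated simultaneously by

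$$P^1\leftarrow P^1+\frac{\phi_t}{2T},\qquad P^k\leftarrow P^k-\frac{\phi_t\phi_t^\top P^{k-1}}{2T}\quad(k\ge2).$$

They satisfy $\|P^k\|\le\binom Tk(2T)^{-k}\le2^{-k}$. Keeping the first $\lceil\log_2(2/\varepsilon)\rceil=o(m^*)$ of them gives error at most $\varepsilon/2$. Since $\delta$ was arbitrary, this proves the count.

It remains to consider rounding. All stored vectors have norm at most $2T$. A rounding error in a trace is never amplified, because the fading matrices are contractions. An error in the $P^k$ is amplified by at most $(1+1/(2T))^T<2$. By (9), the coefficients in (6) have magnitude at most $2/|B_j(z_j)|\le2e^{2\bar A}=T^{O(1)}$. So a precision of $(nT)^{-O(1)}$ adds at most $\varepsilon/2$ to the error. ∎

A matching lower bound does not follow from the theory of analytic functions alone. That theory concerns a whole ball in $\mathcal H$, whereas a dutch trace has all its targets equal to one and can be influenced only through the features. With tabular features, for instance, one vector of visit counts determines the whole curve.

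The next lemma shows that two overlapping features already give us control over the part of the ball that matters. The idea is to start from the desired curve and run (2) backward. A large constant term ensures that there is always a feature vector for which the target is exactly one. These feature vectors are forced to rotate, and the rotation erases everything except the constant term.

**Lemma 1.** *Let $K\ge16$ be an integer, let $\alpha_1,\dots,\alpha_m\in(0,\frac12]$ be distinct, and let $b=(\sqrt{2K},0)$. To every $g=\sum_jv_j\kappa_j$ with $v_j\in\mathbb R^2$ and $\|g\|_{\mathcal H}\le\sqrt K/20$, we can assign an episode of length $4K$ in $\mathbb R^2$, continuously in $g$, such that for all $\alpha\in[0,1]$,*

$$\|e(\alpha)-\alpha b-\alpha z\,g(z)\|\le\sum_j\|v_j\|\exp\big(-2^{-15}\min\{\alpha_jK,\,1/\alpha_j\}\big).$$

*Proof.* **Running backward.** Start with $b_0=b$ and $v_j^0=v_j$, and write $g_k=\sum_jv_j^k\kappa_j$. For $k=0,\dots,K-1$, let $\psi_k$ be the unit vector obtained by turning the direction of $b_k$ clockwise through $\arccos(1/\|b_k\|)$. Thus $\psi_k^\top b_k=1$. Set

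$$\eta_k=\psi_k^\top g_k(0),\qquad b_{k+1}=b_k+(\eta_k-1)\psi_k,\qquad v_j^{k+1}=(I-\alpha_j\psi_k\psi_k^\top)v_j^k .$$

Components orthogonal to $\psi_k$ do not change. Along $\psi_k$, the identity $zz_j\kappa_j=\kappa_j-1$ gives

$$\psi_k^\top g_k=\eta_k+z\,\psi_k^\top g_{k+1}.\tag{11}$$

Consequently $\|g_{k+1}\|_{\mathcal H}^2=\|g_k\|_{\mathcal H}^2-\eta_k^2$. Also $\|b_{k+1}\|^2=\|b_k\|^2-1+\eta_k^2$. By induction, the construction is well defined and continuous in $g$, and

$$\sum_k\eta_k^2\le K/400,\qquad K\le\|b_k\|^2\le3K\quad(0\le k\le K).\tag{12}$$

Let $Q_k=b_k+zg_k$. By (11), $\psi_k^\top Q_{k+1}=\psi_k^\top g_k$, and so $\psi_k^\top Q_k=1+z\psi_k^\top Q_{k+1}$. Hence

$$Q_k=Q_{k+1}+\psi_k\big(1-(1-z)\psi_k^\top Q_{k+1}\big).\tag{13}$$

This is one step of (2), with feature vector $\psi_k$ and target one.

**The episode.** If $q_t$ is a constant vector and $\phi_t$ is orthogonal to it, then (2) gives $q_{t+1}=q_t+\phi_t$. Fix a path from the origin made of $3K$ unit steps, each orthogonal to the current position. Its endpoint has squared length $3K$. Rotate and scale the path so that it ends at $b_K$. By (12), its steps then have length at most one, and they depend continuously on $g$.

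Use these steps as the first $3K$ feature vectors, so that $q_{3K}=b_K$. Follow them with $\psi_{K-1},\dots,\psi_0$. By (13), these last steps would turn $Q_K$ into $Q_0=b+zg$. The discrepancy $Q_K-b_K=zg_K$ is only multiplied by fading matrices. Since $0\le\alpha\kappa_j(z)\le1$,

$$\|e(\alpha)-\alpha Q_0(z)\|\le\alpha\|g_K(z)\|\le\sum_j\|v_j^K\|.\tag{14}$$

**The features rotate.** The angle from $\psi_k$ to $b_{k+1}$ is $\arccos(\eta_k/\|b_{k+1}\|)$. So the signed angle from $\psi_k$ to $\psi_{k+1}$ is

$$\arcsin\frac1{\|b_{k+1}\|}-\arcsin\frac{\eta_k}{\|b_{k+1}\|}.\tag{15}$$

Fix $j$, and let $\ell$ be the largest even integer not exceeding $\min\{1/\alpha_j,\sqrt K\}$. The indices $0,\dots,K-1$ contain $\lfloor K/\ell\rfloor\ge3K/(4\ell)$ disjoint windows of $\ell$ consecutive steps. Call a window *quiet* if $\sum|\eta_k|\le\ell/10$ on it. Any other window has $\sum\eta_k^2>\ell/100$, so by (12) at least $K/(2\ell)$ windows are quiet.

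Let $k$ lie in the first half of a quiet window. We use (12), (15) and $y\le\arcsin y\le\pi y/2$ for $y\in[0,1]$. The total angle $\Delta$ from $\psi_k$ to $\psi_{k+\ell/2}$ satisfies

$$\frac{\ell}{8\sqrt K}\le\Big(\frac1{2\sqrt3}-\frac\pi{20}\Big)\frac\ell{\sqrt K}\le\Delta\le\frac\pi2\Big(\frac12+\frac1{10}\Big)\frac{\ell}{\sqrt K}\le1 .$$

The least eigenvalue of $\psi_k\psi_k^\top+\psi_{k+\ell/2}\psi_{k+\ell/2}^\top$ is $1-\cos\Delta\ge\Delta^2/4$. Adding up the $\ell/2$ pairs gives, for every $v\in\mathbb R^2$,

$$\sum_{k\in\text{window}}(\psi_k^\top v)^2\ge\frac{\ell^3}{512K}\|v\|^2 .\tag{16}$$

**The discrepancy fades.** We finish with the usual argument from persistent excitation (Anderson and Johnson, 1982). Let $v$ be the value of $v_j^k$ at the start of a quiet window, and let $a_k=\psi_k^\top v_j^k$. Within the window, $|\psi_k^\top v|\le|a_k|+\alpha_j\sum_i|a_i|$. Because $\alpha_j\ell\le1$, this implies $\sum(\psi_k^\top v)^2\le4\sum a_k^2$.

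Every step reduces $\|v_j^k\|^2$ by at least $\alpha_ja_k^2$. By (16), each quiet window therefore multiplies it by at most $1-\alpha_j\ell^3/(2048K)$. Hence

$$\|v_j^K\|\le\|v_j\|\exp(-2^{-13}\alpha_j\ell^2).$$

Since $\alpha_j\ell^2\ge\frac14\min\{\alpha_jK,1/\alpha_j\}$, substituting into (14) proves the lemma. ∎

We now use the lemma on a grid slightly coarser than that of Theorem 1. On such a grid the traces can be set independently of one another. Passing from this fact to a bound on continuous summaries by the Borsuk–Ulam theorem follows DeVore et al. (1989).

**Theorem 2.** *Let $n$ be even, with $\ln n=o(\ln T)$. Then*

$$d(n,T,\varepsilon)=(1+o(1))\,n\,\frac{\ln T\,\ln(T/\varepsilon^4)}{2\pi^2},\qquad d_{\rm bit}(n,T,\varepsilon)=\Theta(n\log^3T).$$

*Proof.* Theorem 1 gives both upper bounds. For the lower bounds, let $K=\lfloor T/(2n)\rfloor$ and fix $\delta\in(0,1)$. Define $L$, $W$ and $A$ as in (10), with $K$ in place of $T$. Note that $L=(1+o(1))\ln T$.

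**The grid.** Cut $[-L,0]$ into $\lfloor\sqrt L\rfloor$ equal blocks and discard the leftmost. For each remaining block, let $\underline A\ge\sqrt L/2$ be the value of $A$ at its left end. Remove a margin $W$ from both ends of the block, and fill the rest with a grid of spacing $\pi^2/(2(1-\delta)\underline A)$. The total number of nodes is

$$m=(1-\delta+o(1))\,m^*(T,\varepsilon)=O(L^2).$$

Write $A_j$ for the value of $\underline A$ in the block of node $j$. By (9), the other nodes in that block contribute at most $(1-\delta)A_j$ to $-\ln|B_j(z_j)|$. The nodes in other blocks contribute at most $mG(2W)=o(1)$. So, for large $T$,

$$|B_j(z_j)|\ge\tfrac12e^{-(1-\delta)A_j},\qquad\sqrt{s_jK}\ge\varepsilon e^{A_j}.\tag{17}$$

The margins also ensure that $\alpha_j\le\frac12$ and $\min\{\alpha_jK,1/\alpha_j\}\ge e^W/2$.

**Prescribing the traces.** Choose any $y_1,\dots,y_m\in\mathbb R^2$ with

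$$\|y_j\|\le r_j:=\frac{\varepsilon e^{\delta A_j}}{80m},$$

and let $g=\sum_jy_j\Lambda_j/(\alpha_jz_j)$. By (5) and (17),

$$\|g\|_{\mathcal H}\le\sum_j\frac{2\|y_j\|}{\sqrt{s_j}\,|B_j(z_j)|}\le4\sqrt K\sum_j\frac{\|y_j\|}{\varepsilon e^{\delta A_j}}\le\frac{\sqrt K}{20}.$$

So Lemma 1 applies. The coefficients of $g$ in the basis $\kappa_j$ are $v_j=\langle g,\Lambda_j\rangle_{\mathcal H}$, which have norm $K^{O(1)}$ by (5) and (17). The error in the lemma is therefore at most $K^{O(1)}\exp(-2^{-16}e^W)$. This is below $\varepsilon$ for large $T$, because $e^W/L\to\infty$. We obtain an episode, continuous in the $y_j$, with

$$\|e(\alpha_j)-\alpha_jb-y_j\|\le\varepsilon,\qquad j=1,\dots,m.\tag{18}$$

Split $\mathbb R^n$ into $n/2$ coordinate planes and present one such episode in each plane in turn. Pad with zero vectors to length $T$. The planes do not interact, so (18) holds in each of them, with independently chosen $y_j$.

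**Real numbers.** For large $T$ we have $r_j\ge3\varepsilon$. The constraints $\|y_j\|\le3\varepsilon$, taken over all nodes and planes, define a symmetric convex body in $\mathbb R^{nm}$. A continuous summary induces a continuous map from its boundary to $\mathbb R^d$.

If $d<nm$, the Borsuk–Ulam theorem gives boundary points $y$ and $-y$ with the same summary. At some node in some plane, $\|y_j\|=3\varepsilon$. By (18), the two traces at $\alpha_j$ are at least $4\varepsilon$ apart, so no answer is within $\varepsilon$ of both. Hence $d\ge nm$. Since $\delta$ was arbitrary, the first claim follows.

**Bits.** Take $\delta=\frac12$, and let each $y_j$ range over a $5\varepsilon$-separated subset of its disc with at least $r_j/(5\varepsilon)$ points. By (18), different choices require different summaries. Therefore

$$d_{\rm bit}\ge\frac n2\sum_j\log_2\frac{r_j}{5\varepsilon}=\Omega\Big(n\sum_jA_j\Big)=\Omega(nL^3).\qquad∎$$

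For odd $n$, the lower bounds hold with $n-1$ in place of $n$. If we assume only that $n\le T^{1-c}$ for a fixed $c>0$, then $L=\Theta(\ln T)$, and the same proof matches Theorem 1 up to a constant factor.

## 6 Bootstrapping

So far the targets have not depended on the step size. This changes when the learner uses its own predictions as interim targets. We consider the simplest case of van Hasselt and Sutton's algorithm, $\lambda_t=0$ and $\beta_t=1$, which is TD(0):

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\alpha\phi_t\big(X_{t+1}+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t\big).\tag{19}$$

Here $\gamma\in[0,1)$, and the data now include signals $X_t\in[-1,1]$. Let $d_{\rm TD}$ be the least dimension of a continuous summary that determines $\theta_T(\alpha)$ to within $\varepsilon$ for all $\alpha\in[0,\bar\alpha]$. Put $\sigma=\sqrt{1-\gamma^2}$. Up to a factor $\sqrt2$, the number $1/\sigma$ is the square root of the effective span $1/(1-\gamma)$.

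TD updates can turn the weights through many revolutions before they fade, at a speed that depends on the step size. Nearby step sizes then respond to different frequencies in the signal, and all these frequencies must be remembered.

**Theorem 3.** *Let $n\ge2$, let $\bar\alpha,\varepsilon\in(0,1]$, and let $T\ge n/(\bar\alpha\sigma^2)$. Then*

$$d_{\rm TD}\ge\Big\lfloor\frac n2\Big\rfloor\Big\lfloor\frac1{700\sigma}\Big\rfloor .$$

*If also $\bar\alpha\le\sigma/16$, then $O(\sigma^{-1}\log^2(T/\varepsilon))$ copies of (19) suffice, so $d_{\rm TD}=O(n\sigma^{-1}\log^2(T/\varepsilon))$.*

*Proof.* **Lower bound.** We may assume that $m=\lfloor1/(700\sigma)\rfloor\ge1$. Write $\gamma=\cos\omega$, let $J=\lfloor1/(2\bar\alpha\sigma^2)\rfloor$, and take $\phi_t=(\cos\omega t,\sin\omega t)$ for $0\le t\le2J$. Let $u_t$ and $w_t$ be the components of $\theta_t$ along $\phi_t$ and along $(-\sin\omega t,\cos\omega t)$. With $\rho=1-\alpha\sigma^2$, update (19) reads

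$$\begin{pmatrix}u_{t+1}\\w_{t+1}\end{pmatrix}=M\begin{pmatrix}u_t\\w_t\end{pmatrix}+\alpha X_{t+1}\begin{pmatrix}\gamma\\-\sigma\end{pmatrix},\qquad M=\begin{pmatrix}\gamma\rho&\sigma(1+\alpha\gamma^2)\\-\sigma\rho&\gamma\rho\end{pmatrix}.$$

The eigenvalues of $M$ are $\mu=\sqrt\rho\,e^{i\nu}$ and $\bar\mu$, where $\sin\nu=\sigma\sqrt{1+\alpha\gamma^2}$. They lie inside the unit circle, so the example does not exploit divergence.

The vector $(\gamma,-\sigma)$ is the first column of $M/\rho$, and $(M^k)_{21}=M_{21}\operatorname{Im}\mu^k/\operatorname{Im}\mu$. Hence

$$w_{2J}(\alpha)=-\frac{\alpha}{\sqrt{\rho(1+\alpha\gamma^2)}}\sum_{k=1}^{2J}X_{2J+1-k}\operatorname{Im}\mu^k .\tag{20}$$

Take $\alpha_j=\frac{\bar\alpha}2(1+j/m)$ for $j=1,\dots,m$. List the $2m$ numbers $\mu_j,\bar\mu_j$ as $\zeta_1,\dots,\zeta_{2m}$ in order of argument. All the arguments lie in $[-\frac12,\frac12]$. They are at least $1/(32J\sigma m)$ apart, because $d\nu/d\alpha\ge\sigma/4$, $\nu\ge\sigma$ and $J\ge1/(4\bar\alpha\sigma^2)$.

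We show that the corresponding sequences are well separated, by a windowing argument in the manner of Ingham (1936). For complex numbers $c_a$,

$$\sum_{k,l=0}^{J-1}\Big|\sum_ac_a\zeta_a^{k+l}\Big|^2=\sum_{a,a'}c_a\bar c_{a'}\Big(\sum_{k=0}^{J-1}(\zeta_a\bar\zeta_{a'})^k\Big)^2 .$$

The diagonal entries of this Hermitian form are at least $J^2/4$, since $\rho^k\ge\frac12$ for $k\le J$. If the arguments of $\zeta_a$ and $\zeta_{a'}$ differ by $\vartheta$, the geometric sum has modulus at most

$$\frac2{|\sin\vartheta|}\le\frac{128J\sigma m}{|a-a'|}.$$

The off-diagonal entries in any row thus have total modulus at most $(128J\sigma m)^2\pi^2/3\le J^2/8$. Each exponent $k+l$ occurs at most $J$ times on the left, so

$$\sum_{k=0}^{2J-1}\Big|\sum_ac_a\zeta_a^k\Big|^2\ge\frac J8\sum_a|c_a|^2 .$$

Let $\Gamma$ be the Gram matrix of the $m$ real vectors $(\operatorname{Im}\mu_j^k)_{k=1}^{2J}$. For $y\in\mathbb R^m$, apply the last inequality with coefficients $y_j\mu_j/(2i)$ and $-y_j\bar\mu_j/(2i)$. This gives $y^\top\Gamma y\ge J\|y\|^2/32$.

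For $\|y\|_1\le1$, define the signal by $X_{2J+1-k}=\sum_jy_j\operatorname{Im}\mu_j^k\in[-1,1]$. If $\|y\|_1=1$, then $\|\Gamma y\|_\infty\ge y^\top\Gamma y\ge J/(32m)$. By (20),

$$\max_j|w_{2J}(\alpha_j)|\ge\frac{\bar\alpha}3\cdot\frac J{32m}\ge\frac1{384\sigma^2m}>1 .$$

Run this construction in $\lfloor n/2\rfloor$ coordinate planes in turn, with zero signal between them, and pad with zeros. The step that leaves a plane changes the weights only along $\phi_{2J}$, so $w_{2J}$ survives as a component of the final weights. This component is linear in that plane's $y$. Applying the Borsuk–Ulam theorem to the product of the $\ell_1$ balls, as in Theorem 2, gives $d_{\rm TD}\ge\lfloor n/2\rfloor m$.

**Upper bound.** We use a potential argument of the kind in Schapire and Warmuth (1996), but with a complex step size. Fix a real $a\in(0,\sigma/16]$ and a complex $\alpha$ with $|\alpha-a|\le\sigma a/4$. Let $u_t=\phi_t^\top\theta_t$ and $\Delta_t=X_{t+1}+\gamma u_{t+1}-u_t$. The TD error in (19) equals $\Delta_t/(1+\alpha\gamma\phi_{t+1}^\top\phi_t)$. So

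$$\theta_{t+1}=\theta_t+a(1+\xi_t)\Delta_t\phi_t\quad\text{with}\quad|\xi_t|\le\sigma/2 .$$

Since $a|1+\xi_t|^2\le\frac12$,

$$\begin{aligned}
\frac{\|\theta_{t+1}\|^2-\|\theta_t\|^2}a
&\le2\operatorname{Re}(\bar u_t\Delta_t)+\sigma|u_t||\Delta_t|+\tfrac12|\Delta_t|^2\\
&\le|X_{t+1}+\gamma u_{t+1}|^2-(1-\sigma^2/2)|u_t|^2\\
&\le2/\sigma^2+(1-\sigma^2/2)\big(|u_{t+1}|^2-|u_t|^2\big).
\end{aligned}$$

The last line uses the Cauchy–Schwarz inequality and $\gamma\le1-\sigma^2/2$. Summing over time gives $(1-a)\|\theta_T\|^2\le2aT/\sigma^2$. Hence $\|\theta_T(\alpha)\|\le T$ on the whole disc.

Now interpolate $\theta_T$ by a polynomial at $k$ distinct points of the real interval $|\alpha-a|\le\sigma a/16$. By Hermite's remainder formula, the error on that interval is at most $\frac43(\frac23)^kT$. So $k=O(\log(T/\varepsilon))$ points suffice, and $O(\sigma^{-1}\log(T/\varepsilon))$ such intervals cover $[\varepsilon/(2T),\bar\alpha]$. For smaller step sizes we return zero, since $\|\theta_T(\alpha)\|\le(e^{2\alpha T}-1)/2\le\varepsilon$. ∎

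## 7 Discussion

A stored episode allows both the outcome and the step size to be supplied late. The outcome can be postponed exactly, with a single trace. The step size cannot be postponed exactly without keeping essentially all the data. It can be postponed to any fixed accuracy with $(1+o(1))\ln^2T/(2\pi^2)$ traces, and this is optimal. In practical terms, a sweep over a few dozen step sizes, combined through (6), contains the results of all the runs in between.

The source of the interim targets matters. Van Hasselt and Sutton's equivalences hold whether these targets come from an outside expert or from the learner itself. For hindsight, the first case costs a power of the logarithm of the span, while the second can cost its square root.

Several questions remain. Our lower bounds concern the worst case, and the $o(1)$ in Theorem 2 vanishes slowly, so the explicit bound (7) is the better guide at practical spans. Theorem 3 leaves a logarithmic gap, treats only $\lambda=0$, and gives an upper bound only for small step sizes. We have also not determined the memory needed to choose $\alpha$, $\lambda$ and $\beta$ together in hindsight.
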